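# Blind Sensors in Every Fisher Fibre: When Averaged Information Cannot Certify Latent Data Assimilation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensors for latent data assimilation can be compared through the observation Fisher matrix averaged over latent states. Qu and Gentine showed that different sensors can share this matrix, and gave a one-dimensional family in which their extended Kalman filter errors differ. We determine how far this failure extends. For a bi-Lipschitz decoder of a $k$-dimensional latent process with process noise, there are two possibilities. Either the averaged matrix determines the sensor Gramian, which requires a flat decoder image, or every sensor shares its averaged matrix with a blind sensor. With the blind sensor, every filter has physical mean-squared error above a positive constant that depends on neither the original sensor nor the observation noise. By contrast, the optimal error of almost every sensor with more than $k$ rows vanishes with the noise. For $k\ge2$ the blind sensor needs only $k-1$ rows, and this number is sharp. We also separate the true error covariances of arbitrarily close sensors in a fibre, and show that maximizing an averaged-Fisher score under a gain budget can force a blind design.

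## 1 Introduction

Data assimilation corrects a forecast with partial and noisy measurements. When the forecast runs in a learned latent space, a decoder links the latent state to the measured quantities [12]. Its Jacobian offers an inexpensive way to judge a sensor: compute the local Fisher matrix and average it over states. Such averages are used to reduce inverse problems [6] and to select observation channels [5]. They are also how the sensor enters the posterior Cramér–Rao bound [15]. If the average is large in every latent direction, must the state be recoverable?

Qu and Gentine [13] study the sets of sensors that share an averaged Fisher matrix, which they call Fisher fibres. Their impossibility theorem states that scores built from this matrix are constant on each fibre [13, Theorem 3.2]. Two further results address whether the tie matters. For one decoder with a scalar latent state, the error of the extended Kalman filter (EKF) changes along a fibre [13, Proposition 3.3]. In general dimension, a Riccati surrogate for the error covariance changes along a fibre under three hypotheses, (N1)–(N3) [13, Theorem 3.4]. Hypothesis (N2) assumes that the information averaged over the filter's predictions changes along the fibre. These results leave open which decoders are affected, how large the difference in physical error can be, and whether a better filter would remove it.

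We answer these questions for exact representations with process noise. As soon as one fibre contains two Gramians, every fibre contains a sensor with which no filter is accurate (Theorem 3.2). This happens for every decoder whose image is not contained in a $k$-dimensional plane. For sensors that observe the latent state stably, the error ratio within the fibre has order $\sigma^{-2}$ at noise level $\sigma$, the largest order possible. We need no smoothness beyond distance bounds, no linear model of the dynamics, and none of (N1)–(N3).

The proof has two parts. A fibre is cut out of the positive semidefinite cone by $k(k+1)/2$ equations. The usual rank reduction [11] then finds a sensor with $k$ rows, which may still observe the state. However, $k(k+1)/2$ is exactly the count at which a topological theorem of Barvinok [3] removes one more row, and its hypotheses hold whenever the decoder image is not flat. The second part is an error bound that is uniform over all sensors with $k-1$ rows. We obtain it from a van Trees inequality along divergence-free vector fields that the sensor cannot see.

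Can the problem be avoided by a nearly linear decoder, or by limiting the sensor gain? The lower bound keeps its size as the nonlinearity of the decoder tends to zero (Proposition 4.1). Under almost every gain budget, all maximizers of an increasing averaged-Fisher score have rank at most $k$ (Proposition 4.2). On a curved sheet in three dimensions, every such maximizer is blind, although an accurate sensor is feasible (§5.2).

## 2 Setup

Let $\Omega\subseteq\mathbb R^k$ be open and convex. The decoder $D:\Omega\to\mathbb R^d$ satisfies the distance bounds used in [13],

$$\ell_D\|z-z'\|\le\|D(z)-D(z')\|\le\ell_U\|z-z'\|,\qquad 0<\ell_D\le\ell_U<\infty. \tag{1}$$

It extends to $\overline\Omega$ with the same bounds, and its Jacobian $J(z)$ exists almost everywhere. The latent process $(z_t)_{t\in\mathbb Z}$ is stationary. Its marginal $\mu$ on $\Omega$ has a finite second moment and an almost everywhere positive density. The physical state and the observations are

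$$x_t=D(z_t),\qquad y_t=Hx_t+\sigma\eta_t,$$

where $H\in\mathbb R^{p\times d}$ and the $\eta_t$ are independent standard Gaussian vectors, independent of the states. Whitening reduces any positive definite noise covariance to this form.

Directions along which $D$ is constant carry neither information nor error. We discard them, so that $d\ge k$ is the dimension of the affine hull of $D(\Omega)$. The decoder image is flat exactly when $d=k$. With this convention,

$$\Gamma:=\mathbb E_\mu[JJ^\top]\succ0,$$

because $u^\top J=0$ almost everywhere would make $u^\top D$ constant.

**Hypothesis (P).** There are an open ball $W$ with $\overline W\subset\Omega$ and constants $a,b>0$ such that, with probability at least $a$, the conditional law of $z_0$ given $(z_t)_{t<0}$ dominates $b$ times Lebesgue measure on $W$. If $k=1<d$, we also require that $D(W)$ is not contained in a line.

We assume (1) and (P) throughout. Hypothesis (P) holds for every stationary model $z_{t+1}=f(z_t)+w_t$ on $\mathbb R^k$ with nondegenerate Gaussian innovations. It also holds in the example of [13, Proposition 3.3].

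**Definition 2.1 (Fisher fibres [13]).** Write $B=H^\top H$ for the sensor Gramian, and $\mathcal M_p$ for the positive semidefinite $d\times d$ matrices of rank $p$. Set

$$\pi_\mu(B):=\mathbb E_\mu[J^\top BJ],\qquad \bar F(H):=\sigma^{-2}\pi_\mu(B).$$

We regard $\pi_\mu$ as a linear map $\mathrm{Sym}(d)\to\mathrm{Sym}(k)$. The fibre of $B$ is $\{B'\succeq0:\pi_\mu(B')=\pi_\mu(B)\}$.

We judge a sensor by the best error that any filter can attain with it,

$$\Sigma_\sigma(B):=\lim_{t\to\infty}\mathbb E\,\mathrm{Cov}(x_t\mid y_{1:t}),\qquad e_\sigma(B):=\operatorname{tr}\Sigma_\sigma(B).$$

By stationarity the sequence is nonincreasing, so the limit exists. The statistics $\sigma^{-2}H^\top y_t$ are sufficient, and hence the limit depends on $(H,\sigma)$ only through $\sigma^{-2}B$.

Call a sensor, or its Gramian, *regular* if $\|H(D(z)-D(z'))\|\ge\ell_H\|z-z'\|$ on $\Omega$ for some $\ell_H>0$. By (1), regularity is an open condition on $B$, and every $B\succ0$ is regular. The following baseline collects known facts.

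**Proposition 2.2 (Accurate sensors; App. D.1).** *A regular sensor satisfies $e_\sigma(B)\le4p\,\ell_U^2\sigma^2/\ell_H^2$. If $p>k$, then $e_\sigma(H^\top H)\to0$ as $\sigma\to0$ for Lebesgue-almost every $H\in\mathbb R^{p\times d}$.*

## 3 Blind sensors in every Fisher fibre

**Definition 3.1 (Blind sensor).** A sensor with Gramian $B$ is *blind* if $\inf_{\sigma>0}e_\sigma(B)>0$.

**Theorem 3.2 (Fisher fibre dichotomy).** *Exactly one of the following holds.*

*(i) The map $\pi_\mu$ is injective. Then $d=k$, and $\bar F(H)$ determines $\Sigma_\sigma(H^\top H)$.*

*(ii) The map $\pi_\mu$ has a nontrivial kernel, as it does whenever $d>k$. Then there is $c>0$, depending only on the decoder and the latent process, such that the fibre of every $B\succeq0$ contains a Gramian $B_1$ with*

$$e_\sigma(B_1)\ge c\qquad\text{for all }\sigma>0. \tag{2}$$

*If $k\ge2$, then $B_1$ can be chosen with rank at most $k-1$. If $B\in\mathcal M_p$ and $p\ge k$, it can also be reached from $B_0=B$ by a continuous path $(B_\tau)_{0\le\tau\le1}$ in the fibre, independent of $\sigma$, such that*

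$$B_\tau\in\mathcal M_p\ \text{ for }\tau<1,\qquad \liminf_{\tau\to1}e_\sigma(B_\tau)\ge c\ \text{ for all }\sigma>0. \tag{3}$$

Case (ii) is precisely the case in which [13, Theorem 3.2] applies to two distinct Gramians. By Proposition 2.2, the ratio $e_\sigma(B_1)/e_\sigma(B)$ then diverges as $\sigma\to0$ for almost every sensor with more than $k$ rows. It also diverges for every regular sensor, including those with $p=k$. By (3), at each noise level an error of at least $c/2$ already occurs among sensors of the original rank.

The theorem rests on two propositions. The first concerns only the map $\pi_\mu$.

**Proposition 3.3 (Loss of rank within a fibre; App. B).** *Let $k\ge2$, $\ker\pi_\mu\ne\{0\}$, and $B\in\mathcal M_p$ with $p\ge k$. There is a continuous path $(B_\tau)_{0\le\tau\le1}$ in the fibre with $B_0=B$, $B_\tau\in\mathcal M_p$ for $\tau<1$, and $\operatorname{rank}B_1\le k-1$. If $p>k$, the path can be taken to be a segment with $\operatorname{range}B_1\subset\operatorname{range}B$.*

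Thus, for $p>k$, some $k-1$ linear combinations of the original channels reproduce the whole averaged Fisher matrix. Their local Fisher matrix is singular at every state. Does this force a large error uniformly, even though the filter can accumulate information over time?

**Proposition 3.4 (Uniform error bound; App. C).** *Let $\lambda_k(B)$ be the $k$th largest eigenvalue of $B$. For all $B\succeq0$ and $\sigma>0$,*

$$e_\sigma(B)\ \ge\ \frac{c_0\,\sigma^2}{\sigma^2+\ell_U^2\lambda_k(B)},\qquad c_0=\tfrac14\,ab\,\ell_D^2\gamma^2. \tag{4}$$

*Here $\gamma>0$ depends only on $W$ and on a finite-dimensional space of Lipschitz functions on $W$ that contains the components of $D$.*

*Proof of Theorem 3.2.* If $\pi_\mu$ is injective, a dimension count gives $d=k$, and $\bar F(H)$ determines $\sigma^{-2}B$. Suppose it is not injective. If $\operatorname{rank}B<k$, take $B_1=B$ and use (4). If $\operatorname{rank}B\ge k\ge2$, take the path of Proposition 3.3. Then $\lambda_k(B_\tau)\to\lambda_k(B_1)=0$, so (4) gives (2) and (3) with $c=c_0$. Appendix C.3 treats $k=1$. □

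The order $\sigma^{-2}$ of the ratio for regular sensors cannot be exceeded in any fibre. Indeed, (4) bounds $e_\sigma(B)$ below by a multiple of $\sigma^2$ as $\sigma\to0$, and every error is at most $\operatorname{tr}\mathrm{Cov}(x_0)$.

**Corollary 3.5 (When averaged information certifies accuracy).** *The following are equivalent.*

*(a) The map $\pi_\mu$ is injective.*

*(b) There is $K<\infty$ such that $e_\sigma(B')\le Ke_\sigma(B)$ for all $\sigma$ and all $B,B'$ in a common fibre.*

*(c) There is a function $s$ with $e_\sigma(H^\top H)\le s(\bar F(H))$ for all $H$ and $\sigma$, and with $\inf_{H,\sigma}s(\bar F(H))=0$.*

*Proof.* Under (a), the error is a function of $\bar F$, and $e_\sigma(I)\to0$. This gives (b) and (c). If (a) fails, (2) applied to $B=I$ contradicts (b). Applied to every $B$, it gives $s(\bar F(H))\ge c$ and contradicts (c). □

**Remark 3.6 (Ties become reversed rankings).** Suppose that case (ii) holds and $B$ is regular, so $\pi_\mu(B)\succ0$. The Gramian $2B_1$ still satisfies (2), and its averaged Fisher matrix is twice that of $B$. The A-, D- and E-criteria all strictly prefer it. The Riccati matrix $P^\star(\bar F)\preceq\bar F^{-1}$ of [13] predicts an error of order at most $\sigma^2$ for this blind sensor.

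The blind sensor may lie far from the original one. Does the true error also change under arbitrarily small moves within the fibre?

**Theorem 3.7 (Local separation of true errors; App. D).** *Suppose that $\ker\pi_\mu\neq\{0\}$ and that $z_0$ almost surely has a conditional density given the past. For every regular $B\in\mathcal M_p$,*

$$\lim_{\sigma\to0}\sigma^{-2}\Sigma_\sigma(B)=\mathcal S(B):=\mathbb E_\mu\big[J(J^\top BJ)^{-1}J^\top\big]. \tag{5}$$

*Every neighborhood of $B$ contains a regular $B'\in\mathcal M_p$ in the same fibre such that $\Sigma_\sigma(B')\ne\Sigma_\sigma(B)$ for all sufficiently small $\sigma$. If $p>k$, one can also require $e_\sigma(B')\ne e_\sigma(B)$ for all sufficiently small $\sigma$.*

This is a counterpart of [13, Theorem 3.4] for the actual error of the optimal filter. The existence of a separating direction is now a conclusion.

## 4 From blind sensors to filtering and design

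The lower bounds above apply to every filter. The accurate side of the comparison can be realized by the EKF when the decoder is close to linear. Let

$$D_\varepsilon(z)=Uz+\varepsilon G(z),$$

where $U\in\mathbb R^{d\times k}$ has orthonormal columns and $G:\mathbb R^k\to\mathbb R^d$ is $C^1$ with $\|J_G\|_{\rm op}\le1$. Here the image need not span $\mathbb R^d$. The latent process is fixed. The EKF has a deterministic initialization and uses any forecast matrix $M$ and covariance $Q_z\succ0$. Its forecast model need not be correct or stable.

**Proposition 4.1 (Arbitrarily weak nonlinearity; App. E.1).** *Let $k\ge2$ and fix $H$ with $\operatorname{rank}(HU)=k$. There are $c,C,\varepsilon_0>0$ such that, for all $0<\varepsilon,\sigma\le\varepsilon_0$, the EKF with sensor $H$ satisfies*

$$\limsup_{t\to\infty}\mathbb E\|x_t-D_\varepsilon(\hat z_t)\|^2\le C(\sigma^2+\varepsilon^2).$$

*If $D_\varepsilon(\Omega)$ lies in no $k$-dimensional plane, there is also a sensor $H_\varepsilon$ with $k-1$ rows and $\bar F(H_\varepsilon)=\bar F(H)$ for which every filter has physical mean-squared error at least $c$.*

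The sensor $H_\varepsilon$ may need a large gain to amplify the nonlinear part of the decoder. A designer could exclude it by imposing a budget and solving

$$\max\big\{f(\bar F(H)):\ H\in\mathbb R^{p\times d},\ \operatorname{tr}(H\Lambda H^\top)\le1\big\},\qquad\Lambda\succ0. \tag{6}$$

Call $f$, with values in $[-\infty,\infty)$, *increasing* if $F'\succ F\succeq0$ implies $f(F')>f(F)$. Examples are $-\operatorname{tr}F^{-1}$, $\log\det F$ and $\lambda_{\min}(F)$. Write $\pi_\mu^*(A)=\mathbb E_\mu[JAJ^\top]$ for the adjoint of $\pi_\mu$.

**Proposition 4.2 (Rank of optimal designs; App. E.2).** *For Lebesgue-almost every $\Lambda\succ0$,*

$$\operatorname{rank}\big(\Lambda-\pi_\mu^*(A)\big)\ge d-k\qquad\text{for all }A\in\mathrm{Sym}(k). \tag{7}$$

*Under (7), every maximizer of (6) has rank at most $k$, for every increasing $f$, every $p$ and every $\sigma$.*

The optimization therefore never uses a $(k+1)$st independent channel, although that channel is what makes almost every sensor accurate.

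## 5 Exact examples

### 5.1 The row count $k-1$ is sharp

We extend the decoder of [13, Proposition 3.3] to $k\ge2$. Let the $z_t$ be i.i.d. $\mathcal N(0,I_k)$. Writing $z=(z^1,\dots,z^k)$, set $m=\mathbb E\sin^2z^1$ and $D(z)=(z,\cos z^1/\sqrt m)$. For a sensor $H=(A,w)$ with last column $w$, the identity $\mathbb E\sin z^1=0$ gives

$$\pi_\mu(H^\top H)=A^\top A+\|w\|^2\operatorname{diag}(1,0,\dots,0).$$

A positive definite average therefore requires $\operatorname{rank}H\ge k-1$. The regular sensor $(I_k,0)$ has average $I_k$. So does the sensor with the $k-1$ channels

$$z^2+\cos z^1/\sqrt m,\quad z^3,\ \dots,\ z^k .$$

These channels are even in $z^1$. The posterior mean of $z^1$ is zero, and the error is at least one at every noise level.

### 5.2 A system in which every optimal design is blind

Let the $z_t$ be i.i.d. uniform on $\Omega=(-3\pi/4,3\pi/4)\times(0,1)$, and let $D(\theta,w)=(\cos\theta,\sin\theta,w)$. The image is three quarters of a cylinder, and (1) and (P) hold.

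Take $\Lambda=I_3$. The first two diagonal entries of $\pi_\mu^*(A)$ are $A_{11}\mathbb E\sin^2\theta$ and $A_{11}\mathbb E\cos^2\theta$. They cannot both equal one, since $\mathbb E\cos2\theta=-2/(3\pi)$. Thus (7) holds, and every maximizer of (6) has rank at most two.

Every such sensor is blind. Take $0\ne u\in\ker H$. If $u$ is vertical, set $T(\theta,w)=(\theta,w+1/2)$. Otherwise, after scaling, $u=(-\sin s,\cos s,\beta)$ with $|s|\le\pi/2$, and we set

$$T(s+r,w)=(s-r,\ w-2\beta\sin r),\qquad\text{so that}\quad D(z)-D(Tz)=2u\sin r .$$

In both cases $T$ preserves area and $HD(Tz)=HD(z)$. There is a small disc $E$ such that $E$ and $T(E)$ lie in $\Omega$ at positive distance from each other. In the second case it can be centered at $(s+r,1/2)$ with small $r>0$. Past observations are independent of the current state and observation. Pairing $z$ with $Tz$ therefore gives

$$e_\sigma(H^\top H)\ge\frac1{2|\Omega|}\int_E\|D(z)-D(Tz)\|^2\,dz>0\qquad\text{for all }\sigma .$$

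For $p=3$, the feasible sensor $I_3/\sqrt3$ has error at most $9\sigma^2$, using the estimate $\sqrt3\,y_t$. The A-, D- and E-optimal designs do not depend on $\sigma$. Their errors exceed that of this feasible sensor by a factor of order $\sigma^{-2}$.

## 6 Discussion

Averaging lets a channel that responds to different latent directions at different states count as several channels. The filter receives only one number from that channel at each step, while process noise renews the uncertainty in all $k$ directions. Theorem 3.2 shows that, once the decoder image is curved, every attainable averaged matrix is also attained by a sensor that cannot recover the state.

A guarantee of accuracy must therefore use more than the averaged matrix. The limit (5) indicates what is needed at small noise. It inverts the local Fisher matrix before averaging, and it requires a distance bound for the observed map $HD$, which excludes folds such as those in §5.2.

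## References

[1] G. Alberti, H. Bölcskei, C. De Lellis, G. Koliander, and E. Riegler. Lossless analog compression. *IEEE Transactions on Information Theory*, 65(11), 2019. arXiv:1803.06887.

[2] K. M. Attiah and W. Yu. How many simultaneous beamformers are needed for integrated sensing and communications? arXiv:2507.14982, 2025.

[3] A. Barvinok. A remark on the rank of positive semidefinite matrices subject to affine constraints. *Discrete & Computational Geometry*, 25:23–31, 2001.

[4] B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai. Some classes of global Cramér–Rao bounds. *Annals of Statistics*, 15(4):1421–1438, 1987.

[5] Q. Chen, É. Arnaud, R. Baptista, and O. Zahm. Coupled input-output dimension reduction: application to goal-oriented Bayesian experimental design and global sensitivity analysis. *SIAM Journal on Scientific Computing*, 47(5):A2403–A2430, 2025.

[6] T. Cui and O. Zahm. Data-free likelihood-informed dimension reduction of Bayesian inverse problems. *Inverse Problems*, 37(4):045009, 2021.

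[7] M. Doumbouya, A. Vidard, and O. Zahm. Certified Bayesian optimal experimental design: from expected information gain to signal-to-noise ratio. arXiv:2609.32282, 2026.

[8] S. Friedland and R. Loewy. Subspaces of symmetric matrices containing matrices with a multiple first eigenvalue. *Pacific Journal of Mathematics*, 62(2):389–399, 1976.

[9] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[10] A. M. Overstall. Properties of using Fisher information gain for Bayesian design of experiments. arXiv:2003.07315, 2020.

[11] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, 23(2):339–358, 1998.

[12] M. Peyron, A. Fillion, S. Gürol, V. Marchais, S. Gratton, P. Boudier, and G. Goret. Latent space data assimilation by using deep learning. *Quarterly Journal of the Royal Meteorological Society*, 147(740):3759–3777, 2021.

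[13] Y. Qu and P. Gentine. Structural blindness in latent data assimilation: when representation geometry misleads sensor design. *NeurIPS*, 2026.

[14] Yu. G. Reshetnyak. Liouville's theorem on conformal mappings for minimal regularity assumptions. *Siberian Mathematical Journal*, 8:631–634, 1967.

[15] P. Tichavský, C. H. Muravchik, and A. Nehorai. Posterior Cramér–Rao bounds for discrete-time nonlinear filtering. *IEEE Transactions on Signal Processing*, 46(5):1386–1396, 1998.

[16] M. Tsang. Physics-inspired forms of the Bayesian Cramér–Rao bound. arXiv:2007.04849, 2020.

[17] C. Wen, J. Lu, Q. Jiang, and C. K. Chui. Fisher information and the minimum mean-square error for locating closely spaced point sources. arXiv:2610.32018, 2026.

[18] Y. Wu and S. Verdú. MMSE dimension. *IEEE Transactions on Information Theory*, 57(8):4857–4879, 2011.

# Appendix

## A Related work and limitations

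### A.1 Extended related work

**How many channels does a Fisher matrix need?** The rank theorem behind Proposition 3.3 is Barvinok's [3], and it is closely related to earlier work of Friedland and Loewy [8]. Attiah and Yu [2] apply semidefinite rank reduction to the Bayesian Fisher matrix of a radar model. They show that $\lfloor\sqrt{L(L+1)/2}\rfloor$ complex sensing beamformers suffice for $L$ parameters, with performance measured by the Bayesian Cramér–Rao bound. Here a rank reduction preserves that bound and destroys the attainable accuracy. Proposition 4.2 is an application of the standard rank and duality arguments for semidefinite programs [11]. Overstall [10] found that maximizing the expected trace of the Fisher matrix can give non-identifiable designs in exponential families.

**Recovery from few measurements.** Alberti et al. [1] prove the almost sure recovery result used in Proposition 2.2. They show that fewer than $k$ measurements can suffice for some rectifiable laws, and prove a converse for real-analytic ones. Under the density lower bound in (P), Proposition 3.4 gives a mean-squared converse for Lipschitz decoders that is uniform in the sensor. Van Trees inequalities with weights or vector fields are established tools [4, 9, 16]. The additional step here is to take the field from a fixed finite-dimensional space of Jacobian minors. This avoids second derivatives of the decoder and gives the uniform constant.

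**Positive results.** Wen et al. [17] give conditions under which the Bayes risk has the order of a capped local Cramér–Rao bound, averaged after inversion. Doumbouya et al. [7] certify designs for expected information gain using covariance and Fisher matrices on the data space. Both use information beyond $\bar F(H)$. The limit (5) is a standard type of small-noise expansion, related to [18], and we prove it under our hypotheses.

### A.2 Limitations

We assume an exact representation and process noise. Deterministic dynamics are not covered. Sensors range over all linear maps, so a finite library of coordinate sensors need not contain a blind member. Within a fibre, $\operatorname{tr}(\Gamma B)$ is constant, and the blind sensor can have larger $\operatorname{tr}B$ by up to the condition number of $\Gamma$. The constant $\gamma$ comes from equivalence of norms and is not evaluated.

We claim no separation when the original sensor is already blind. Theorem 3.7 concerns regular sensors and the optimal filter at small noise. It does not verify (N2) for the EKF on the benchmarks of [13].

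## B Losing rank within a fibre

For a subspace $V\subseteq\mathbb R^d$, let $\mathrm{Sym}(V)$ denote the symmetric matrices with range in $V$. For $X\succeq0$,

$$\operatorname{tr}\pi_\mu(X)=\operatorname{tr}(\Gamma X)\ge\lambda_{\min}(\Gamma)\operatorname{tr}X. \tag{8}$$

Hence fibres are compact, and $\ker\pi_\mu$ contains no nonzero positive semidefinite matrix.

**Reduction step.** Let $X\succeq0$ and $0\ne\Delta\in\ker\pi_\mu\cap\mathrm{Sym}(\operatorname{range}X)$. By compactness there is a largest $s\ge0$ with $X+s\Delta\succeq0$. This matrix is singular on $\operatorname{range}X$, since otherwise $s$ could be increased. It therefore has smaller rank than $X$. When $\operatorname{rank}X>k$, such a $\Delta$ exists by a dimension count.

**Lemma B.1 (Barvinok's theorem [3] for a Fisher fibre).** *Let $k\ge2$ and $\dim V>k$. The fibre of every positive semidefinite $X\in\mathrm{Sym}(V)$ contains a matrix in $\mathrm{Sym}(V)$ of rank at most $k-1$.*

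*Proof.* We include Barvinok's argument. By the reduction step, we may assume $\operatorname{rank}X\le k$ and then shrink $V$ to dimension $k+1$. It therefore suffices to prove the lemma when $\dim V=k+1$.

First let $X$ be positive definite on $V$. The space $\ker\pi_\mu\cap\mathrm{Sym}(V)$ has dimension at least $k+1$. Choose a subspace $\mathcal N$ of exactly that dimension. The positive semidefinite matrices in $X+\mathcal N$ form a compact convex body $\mathcal K$. Its boundary is homeomorphic to the sphere $S^k$ and consists of matrices singular on $V$.

Suppose that $\mathcal K$ contains no matrix of rank below $k$. Each boundary point then has a one-dimensional kernel in $V$, which defines a continuous map $\partial\mathcal K\to\mathbb{RP}^k$. This map is injective. Indeed, if $Y\ne Y'$ had the same kernel, the reduction step at $Y$ with $\Delta=Y'-Y$ would give a point of $\mathcal K$ of rank below $k$. By invariance of domain, the image is open. It is also compact, so the map is a homeomorphism onto the connected space $\mathbb{RP}^k$. This is impossible, because for $k\ge2$ the sphere is simply connected and $\mathbb{RP}^k$ is not.

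For general $X$, apply this case to $X+n^{-1}\Pi_V$, where $\Pi_V$ is the orthogonal projection onto $V$. The resulting matrices are bounded by (8). Any limit point has the required properties. □

*Proof of Proposition 3.3.* If $p>k$, apply Lemma B.1 with $V=\operatorname{range}B$. If $p=k=d$, apply the reduction step with any nonzero $\Delta\in\ker\pi_\mu$. In both cases we obtain $B_1$ of rank at most $k-1$ with range in $\operatorname{range}B$. The segment $(1-\tau)B+\tau B_1$ has rank $p$ for $\tau<1$.

Let $p=k<d$. Choose $V\supset\operatorname{range}B$ of dimension $k+1$, and let $\mathcal K$ be the part of the fibre in $\mathrm{Sym}(V)$. By Lemma B.1 it contains some $B'$ of rank at most $k-1$. If no element of $\mathcal K$ has rank $k+1$, the segment from $B$ to $B'$ has rank exactly $k$ before its endpoint.

Otherwise $\mathcal K$ is a compact convex body in $B+(\ker\pi_\mu\cap\mathrm{Sym}(V))$, an affine space of dimension at least three. Its boundary is exactly the set of its elements that are singular on $V$. To see this, note that a definite element is interior, and that a segment from a definite element to a singular one leaves the cone when extended past the latter. The boundary is a sphere of dimension at least two, so it contains a path from $B$ to $B'$. Stop this path when it first meets the closed set of matrices of rank at most $k-1$, and reparametrize. □

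## C A lower bound for every filter

### C.1 Reduction to one update

Let $\varphi_\sigma$ be the density of $\sigma\eta_t$, and define

$$R_\sigma(H):=\inf_g\int_W\int_{\mathbb R^p}\|z-g(y)\|^2\,\varphi_\sigma(y-HD(z))\,dy\,dz$$

over measurable $g$. Projection onto $\overline W$ lowers the integral, so we may assume that $g$ takes values in $\overline W$.

Fix a time $t$ and a latent estimate $\hat z_t$. Condition on all earlier states and observation noises, and on any independent randomness used by the filter. The estimate is then a function of $y_t$, and (P) gives $\mathbb E\|z_t-\hat z_t\|^2\ge ab\,R_\sigma(H)$.

Given a physical estimate $\hat x_t$, choose measurably a nearest point $D(\hat z_t)$ in the closed set $D(\overline\Omega)$. Then $\ell_D\|z_t-\hat z_t\|\le\|x_t-D(\hat z_t)\|\le2\|x_t-\hat x_t\|$. Consequently,

$$e_\sigma(H^\top H)\ge\tfrac14\,ab\,\ell_D^2\,R_\sigma(H). \tag{9}$$

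### C.2 Proof of Proposition 3.4

**Step (i). A finite-dimensional space of fields.** Let $\mathcal F$ be a finite-dimensional space of Lipschitz functions on $W$ containing the components of $D$. Enlarge it by the $k$ coordinate functions. For $f_1,\dots,f_{k-1}\in\mathcal F$, define a bounded vector field $v$ by

$$v\cdot\xi=\det(\xi,\nabla f_1,\dots,\nabla f_{k-1}),\qquad\xi\in\mathbb R^k.$$

For $k=1$ this means $v=1$. By multilinearity, these fields span a finite-dimensional space $\mathcal V\subset L^\infty(W;\mathbb R^k)$. Every $v\in\mathcal V$ satisfies

$$\int_Wv\cdot\nabla f\,dz=0\qquad\text{for Lipschitz }f\text{ with compact support in }W. \tag{10}$$

For smooth functions, this is Stokes' theorem applied to $f\,df_1\wedge\dots\wedge df_{k-1}$. The Lipschitz case follows by mollification, since the gradients converge boundedly and almost everywhere.

The expression

$$\|v\|_*:=\sup\Big\{\Big\|\int_W\psi v\,dz\Big\|:\ \psi\in C_c^\infty(W),\ |\psi|\le1,\ \|\nabla\psi\|\le1\Big\}$$

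is a norm on $\mathcal V$. Hence there is $\gamma>0$ with $\|v\|_*\ge\gamma\|v\|_{L^2(W)}$ for all $v\in\mathcal V$.

**Step (ii). A field that the sensor barely sees.** Truncating the singular value decomposition gives $H'$ with $\operatorname{rank}H'\le k-1$ and $\|H-H'\|_{\rm op}^2=\lambda_k(B)$. Let $r\le k-1$ be the largest number of components of $H'D$ whose gradients are independent on a subset of $W$ of positive measure. Call these components $f_1,\dots,f_r$, allowing $r=0$.

At each point of that subset, some $k-1-r$ coordinate vectors extend the gradients to an independent family. There are finitely many choices, so one choice works on a set of positive measure. Let $f_{r+1},\dots,f_{k-1}$ be the corresponding coordinate functions. The resulting field $v\in\mathcal V$ is nonzero.

By maximality of $r$, the gradient of any component of $H'D$, together with $\nabla f_1,\dots,\nabla f_r$, is a dependent family almost everywhere. Thus $H'Jv=0$, and

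$$\|HJv\|^2\le\ell_U^2\lambda_k(B)\|v\|^2\qquad\text{almost everywhere on }W. \tag{11}$$

**Step (iii). Integration by parts.** Fix $g$, and fix $\psi$ as in the definition of $\|\cdot\|_*$. Write $\varphi=\varphi_\sigma(y-HD(z))$ and

$$S(z,y)=v\cdot\nabla\psi+\sigma^{-2}\psi\,(y-HD(z))^\top HJv .$$

For fixed $y$, apply (10) to each component of $(z-g(y))\psi\varphi$. Integrating the result over $y$ gives

$$\int_W\psi v\,dz=-\int_W\int(z-g(y))\,S\,\varphi\,dy\,dz.$$

Fubini's theorem applies because $g$ is bounded. The Gaussian moments and (11) give

$$\int S^2\varphi\,dy=(v\cdot\nabla\psi)^2+\sigma^{-2}\psi^2\|HJv\|^2\le\big(1+\sigma^{-2}\ell_U^2\lambda_k(B)\big)\|v\|^2 .$$

Apply Cauchy–Schwarz, take the infimum over $g$, and take the supremum over $\psi$. This yields

$$\gamma^2\|v\|_{L^2}^2\le\|v\|_*^2\le R_\sigma(H)\big(1+\sigma^{-2}\ell_U^2\lambda_k(B)\big)\|v\|_{L^2}^2 .$$

Dividing by $\|v\|_{L^2}^2$ and using (9) proves (4). □

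### C.3 Theorem 3.2 for a scalar latent state

For $k=1$, a nontrivial kernel means $d>1$. By (P), there are $\alpha<m<\beta$ in $W$ whose images under $D$ are not collinear. Choose a unit vector $u$ such that $h=u^\top D$ satisfies $h(\alpha)=h(\beta)<h(m)$.

Let $I=[h(\alpha),(h(\alpha)+h(m))/2]$. By continuity, there are closed intervals $I_1\subset[\alpha,m)$ and $I_2\subset(m,\beta]$ with $h(I_j)\supset I$. Let $\delta>0$ be the distance between them. Since $h$ is $\ell_U$-Lipschitz, $|I_j\cap h^{-1}(E)|\ge|E|/\ell_U$ for every Borel set $E\subset I$. For $H=s\,uu^\top$ with $s>0$, it follows that

$$R_\sigma(H)\ge\inf_g\frac1{\ell_U}\int_I\int\sum_{j=1}^2\operatorname{dist}(g(y),I_j)^2\,\varphi_\sigma(y-sru)\,dy\,dr\ge\frac{\delta^2|I|}{2\ell_U}. \tag{12}$$

This bound is independent of $s$ and $\sigma$.

Given $B\in\mathcal M_p$ with $p\ge1$, rotate it continuously until its range contains $u$, and then follow the segment to $uu^\top$. The rank is $p$ before the endpoint. The scalar $\pi_\mu$ is positive along this path by (8), so a continuous rescaling places the path in the fibre of $B$. Its endpoint satisfies (2) by (9) and (12).

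Finally, $R_\sigma$ is continuous in $H$. The loss is bounded by $\operatorname{diam}(W)^2$, and $\varphi_\sigma(y-HD(z))$ depends continuously on $H$ in $L^1(dy\,dz)$. Applying (9) to $H_\tau=B_\tau^{1/2}$ proves (3). We take $c$ to be the smaller of $c_0$ and $ab\,\ell_D^2\delta^2|I|/(8\ell_U)$. □

## D Accurate sensors and local separation

### D.1 Proof of Proposition 2.2

For a regular sensor, let $\hat z$ be a measurable minimizer of $\|y_t-HD(\cdot)\|$ over $\overline\Omega$. Comparison with $z_t$ gives

$$\ell_H\|\hat z-z_t\|\le\|HD(\hat z)-HD(z_t)\|\le2\sigma\|\eta_t\|. \tag{13}$$

The first claim follows from (1).

For the second, we use [1, Theorem II.1 and Lemma III.2]. If a random vector $x$ is concentrated on a countable union of Lipschitz images of compact subsets of $\mathbb R^k$, and $p>k$, then for almost every $H\in\mathbb R^{p\times d}$ there is a Borel map $g$ with $g(Hx)=x$ almost surely. This applies to $x_t$. For bounded continuous $g_1$, dominated convergence gives $\limsup_{\sigma\to0}e_\sigma\le\mathbb E\|g(Hx_t)-g_1(Hx_t)\|^2$. Such functions are dense in $L^2$ of the law of $Hx_t$, so the limit is zero. □

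### D.2 The small-noise limit

Fix $w\in\mathbb R^d$. Write $z=z_t$, $\eta=\eta_t$, $h=HD$, and $L=HJ(z)$. Almost surely $D$ is differentiable at $z$, and regularity makes $L$ injective. Set $L^+=(L^\top L)^{-1}L^\top$ and

$$h_\sigma(u)=\sigma^{-1}\big(h(z+\sigma u)-h(z)\big).$$

Then $h_\sigma(u)\to Lu$ uniformly on bounded sets.

**Upper bound.** The vector $(\hat z-z)/\sigma$ minimizes $\|\eta-h_\sigma(u)\|$ and is bounded by (13). It therefore converges to $L^+\eta$, and $(D(\hat z)-D(z))/\sigma\to JL^+\eta$. Dominated convergence, again using (13), gives

$$\limsup_{\sigma\to0}\sigma^{-2}w^\top\Sigma_\sigma(B)w\le w^\top\mathcal S(B)w .$$

**Lower bound.** Reveal all earlier states to the filter, which can only lower its error. Let $\rho$ be the conditional density of $z$, extended by zero outside $\Omega$. Given the realized observation, the posterior density of the rescaled displacement $u$ from $z$ is

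$$q_\sigma(u)\propto\rho(z+\sigma u)\exp\big(-\tfrac12\|\eta-h_\sigma(u)\|^2\big).$$

The exponential factor is at most $\exp(\|\eta\|^2/2-\ell_H^2\|u\|^2/4)$. Almost surely $z$ is a Lebesgue point of $\rho$ with $\rho(z)>0$, and at such a point

$$\int|\rho(z+\sigma u)-\rho(z)|\,e^{-\ell_H^2\|u\|^2/4}\,du\to0 .$$

Hence $q_\sigma$ converges in $L^1$ to the density of $\mathcal N(L^+\eta,(L^\top L)^{-1})$. The posterior variance of $w^\top x_t$, divided by $\sigma^2$, equals

$$\frac12\iint\Big(\frac{w^\top[D(z+\sigma u)-D(z+\sigma u')]}{\sigma}\Big)^2q_\sigma(u)q_\sigma(u')\,du\,du'.$$

By Fatou's lemma, its limit inferior is at least $w^\top J(L^\top L)^{-1}J^\top w$. A second application of Fatou's lemma, over the past, $z$ and $\eta$, gives the matching lower bound. This proves (5).

### D.3 Separation in Theorem 3.7

Regularity implies $p\ge k$ and is an open condition. By (5), it suffices to separate $\mathcal S$ when $p=k$, and $\operatorname{tr}\mathcal S$ when $p>k$.

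**The case $p>k$.** Let $V=\operatorname{range}B$ and $\mathcal N=\ker\pi_\mu\cap\mathrm{Sym}(V)$. For almost every $z$, the matrix $\Pi_VJ$ is injective, so $X\mapsto J^\top XJ$ maps $\mathrm{Sym}(V)$ onto $\mathrm{Sym}(k)$. Its kernel $\mathcal N_z$ has codimension $k(k+1)/2$. It contains $uu^\top$ for any $u\in V$ with $J^\top u=0$, and a nonzero such $u$ exists.

The space $\mathcal N$ has codimension at most $k(k+1)/2$ and contains no nonzero positive semidefinite matrix. Hence $\mathcal N\not\subset\mathcal N_z$. Some element $\Delta$ of a fixed basis of $\mathcal N$ therefore satisfies $\dot F:=J^\top\Delta J\ne0$ with positive probability.

For small $|\tau|$, the matrix $B+\tau\Delta$ is regular, has rank $p$, and lies in the fibre. With $F_\tau=J^\top(B+\tau\Delta)J$,

$$\frac{d^2}{d\tau^2}\operatorname{tr}(JF_\tau^{-1}J^\top)=2\big\|F_\tau^{-1/2}\dot FF_\tau^{-1}J^\top\big\|_F^2 .$$

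This is positive wherever $\dot F\ne0$, because $J$ is injective. Thus $\tau\mapsto\operatorname{tr}\mathcal S(B+\tau\Delta)$ is strictly convex near zero, and it is constant on no interval.

**The case $p=k$.** The path in Theorem 3.2 ends at a blind sensor, so it is not constant. It supplies Gramians $B'\ne B$ of rank $k$ in the fibre, arbitrarily close to $B$. Write $B=H^\top H$ with $H\in\mathbb R^{k\times d}$, and set $Y=H^\top(HH^\top)^{-1}$. Then $H'=(Y^\top B'Y)^{-1/2}Y^\top B'$ satisfies $H'^\top H'=B'$ and tends to $H$ as $B'\to B$. Choose $B'$ so that $\|H'-H\|_{\rm op}\ell_U<\ell_H$.

Suppose that $\mathcal S(B')=\mathcal S(B)$. Put $F=J^\top BJ$ and $F'=J^\top B'J$. Since $\operatorname{tr}(B\mathcal S(B))=\operatorname{tr}(B'\mathcal S(B'))=k$,

$$\mathbb E\operatorname{tr}(F'F^{-1}+FF'^{-1})=\operatorname{tr}(B'\mathcal S(B))+\operatorname{tr}(B\mathcal S(B'))=2k .$$

Applying $\lambda+\lambda^{-1}\ge2$ to the eigenvalues of $F^{-1/2}F'F^{-1/2}$ gives $F'=F$ almost everywhere.

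The map $h=HD$ is bi-Lipschitz from $\Omega$ onto a connected open subset of $\mathbb R^k$. The Jacobian of $H'D\circ h^{-1}$ is $H'J(HJ)^{-1}$ almost everywhere. It is orthogonal because $F'=F$. Its distance from the identity is less than one, so it lies in $SO(k)$. By the Liouville–Reshetnyak theorem [14], a Lipschitz map on a connected open set whose Jacobian lies in $SO(k)$ almost everywhere has a constant Jacobian $O$. Hence $(H'-OH)J=0$ almost everywhere. Since $\Gamma\succ0$, this gives $H'=OH$ and $B'=B$, a contradiction. □

## E The extended Kalman filter and optimal designs

### E.1 Proof of Proposition 4.1

All matrix norms here are operator norms. Let $2\ell>0$ be the smallest singular value of $HU$, and take $\varepsilon\le\ell/\|H\|$, which implies $\varepsilon\le1/2$. The EKF forecast is $\hat z_t^-=M\hat z_{t-1}$, with covariance $P_t^-=MP_{t-1}M^\top+Q_z\succeq Q_z$. Let $L_t$ be the Jacobian of $HD_\varepsilon$ at $\hat z_t^-$. Its singular values lie in $[\ell,2\|H\|]$. The update uses

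$$P_t=\big((P_t^-)^{-1}+\sigma^{-2}L_t^\top L_t\big)^{-1},\qquad K_t=\sigma^{-2}P_tL_t^\top .$$

Therefore

$$\|P_t\|\le\frac{\sigma^2}{\ell^2},\qquad\|K_t\|\le\kappa:=\frac{2\|H\|}{\ell^2},\qquad\|I-K_tL_t\|=\|P_t(P_t^-)^{-1}\|\le\frac{\sigma^2\|Q_z^{-1}\|}{\ell^2}.$$

The innovation equals $L_t(z_t-\hat z_t^-)+r_t+\sigma\eta_t$, where $\|r_t\|\le2\varepsilon\|H\|\,\|z_t-\hat z_t^-\|$. With $\theta=\sigma^2\|Q_z^{-1}\|/\ell^2+2\varepsilon\kappa\|H\|$, we obtain

$$\|z_t-\hat z_t\|\le\theta\|z_t-\hat z_t^-\|+\kappa\sigma\|\eta_t\| .$$

Let $m_t^2=\mathbb E\|z_t-\hat z_t\|^2$ and $q^2=\mathbb E\|z_1-Mz_0\|^2<\infty$. Minkowski's inequality gives $m_t\le\theta\|M\|m_{t-1}+\theta q+\kappa\sigma\sqrt p$. For small $\varepsilon_0$ we have $\theta\|M\|\le1/2$, so $\limsup_tm_t\le2(\theta q+\kappa\sigma\sqrt p)$. Since $D_\varepsilon$ satisfies (1) with constants $1/2$ and $3/2$, the upper bound follows.

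For the second claim, restrict sensors to the direction space of the affine hull of $D_\varepsilon(\Omega)$. Proposition 3.3 gives $H_\varepsilon$ there, and we extend it by zero on the orthogonal complement. Apply Proposition 3.4 with the space spanned by the coordinate functions and the components of $G$. This space does not depend on $\varepsilon$, so neither does the bound $c=ab\gamma^2/16$. □

### E.2 Proof of Proposition 4.2

Both claims are trivial if $d=k$, so let $d>k$. Symmetric matrices of rank at most $d-k-1$ form an algebraic set of codimension $(k+1)(k+2)/2$ in $\mathrm{Sym}(d)$. The range of $\pi_\mu^*$ has dimension at most $k(k+1)/2$. Their sum is semialgebraic of codimension at least $k+1$, and hence Lebesgue-null. Condition (7) holds outside this sum.

Suppose that a maximizer has Gramian $B$ of rank greater than $k$, so that $p>k$. No $B'\succeq0$ with $\operatorname{tr}(\Lambda B')\le1$ can satisfy $\pi_\mu(B')\succ\pi_\mu(B)$. Otherwise, apply the reduction step of Appendix B repeatedly, choosing the sign of $\Delta$ so that $\operatorname{tr}(\Lambda\Delta)\le0$. This gives a feasible sensor of rank at most $k$ with a strictly larger score.

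The convex set $\{\pi_\mu(B'):B'\succeq0,\ \operatorname{tr}(\Lambda B')\le1\}$ is thus disjoint from the open convex set $\{F:F\succ\pi_\mu(B)\}$. Separation gives $0\ne A\succeq0$ with

$$\operatorname{tr}(\pi_\mu^*(A)B')\le\operatorname{tr}(\pi_\mu^*(A)B)$$

for all such $B'$. The right side is positive because $\pi_\mu(I)\succ0$, and we scale $A$ to make it one.

Taking $B'=uu^\top/(u^\top\Lambda u)$ for each $u\neq0$ shows that $Z=\Lambda-\pi_\mu^*(A)\succeq0$. Also $\operatorname{tr}(ZB)=\operatorname{tr}(\Lambda B)-1\le0$. Hence $ZB=0$ and $\operatorname{rank}Z\le d-k-1$, contrary to (7). □
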